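# Prediction Invariance Calibrates a Language Model without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised inference with a large language model (LLM) spends scarce labels on calibrating the model. Its error is therefore of order $n^{-1/2}$ in the number of labels, however many unlabeled records there are. Ruan et al. (2026) introduce a second ingredient, *prediction invariance*: enlarging the prompt should leave the average prediction unchanged. Whether this holds depends on the scale on which predictions are reported, which suggests two questions. (1) Does invariance determine that scale, so that it can replace labels in calibration? (2) How accurate is the resulting inference? We answer both for binary outcomes, assuming that a short and a long prompt share an unknown increasing calibration curve. The curve is identified from unlabeled pairs of scores. When confident predictions are not too rare, a rank-based estimator using $N$ unlabeled records is $\sqrt N$-consistent, asymptotically normal and semiparametrically efficient, with no smoothness assumptions. We determine the minimax rate for every number of labels, every tail exponent of the predictions, and every small violation of invariance. We also give confidence intervals that allow for errors in the model's most confident predictions and can still shrink faster than $n^{-1/2}$.

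## 1. Introduction

### 1.1. Motivation and our contributions

Clinical studies often hold many transcripts or notes but few confirmed diagnoses. An LLM can score every record, but its scores need not be probabilities. The LASS framework of Ruan et al. (2026) **first** calibrates the predictions against labels. **Second**, it compares predictions from a short prompt and a long prompt, and looks for *prediction invariance regions* on which their averages agree.

These steps are related in a way that does not seem to have been used. Invariance is generally destroyed by a nonlinear transformation of the predictions, while true conditional probabilities always have it, by the tower property. One can therefore reverse the search: fix the regions, and look for the *scale* that makes all of them invariant. If both prompts share a calibration curve, that curve is such a scale, and the search requires no labels.

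We develop this idea as **I**nvariance-**C**alibrated **E**stimation (ICE). There are three contributions.

1. *Efficient inference with no labels.* Proposition 4.2 identifies the calibration curve as an escape probability of a Markov chain built from the two scores. Theorem 4.3 gives efficient $\sqrt N$ inference on regression coefficients. No smoothness of the curve, the score density or the transition density is needed.

2. *The minimax rate.* Suppose that a fraction of order $x^a$ of subjects have risk within $x$ of each of 0 and 1, and that invariance fails by at most $\tau$. Theorem 4.5 shows that the minimax rate is $\min\{n^{-1/2},\,N^{-1/\max(a,2)}+\tau\}$, with $N^{-1/2}$ replaced by $(\log N/N)^{1/2}$ at $a=2$.

3. *A different role for labels.* The label-free results require the calibration curve to run from 0 to 1. Theorem 4.6 uses labels to check this. When it holds and $a<1$, the check adds only $n^{-1/(1+a)}$ to the length of a confidence interval, and this order is optimal.

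### 1.2. Related literature

*Semi-supervised inference.* Prediction-powered inference (PPI and PPI++; Angelopoulos et al., 2023a,b) and its calibrated versions (van der Laan & van der Laan, 2026) are valid for arbitrary predictors. They are subject to the missing-data efficiency bound (Robins et al., 1994; Lee & Kim, 2026), whose variance is of order $1/n$. We improve on this order by adding a structural assumption, and Theorem 4.5 shows how accurately that assumption must hold.

*Calibration without labels.* Saerens et al. (2002) correct a change of class prior, which for binary outcomes is a one-parameter distortion. Kong et al. (2026) improve a predictor using a reference that is already calibrated. Martingale and coherence restrictions have been used to test forecasts or certify miscalibration (Augenblick & Rabin, 2021; Falck et al., 2024; Wilkinson & Ferro, 2026; Kato, 2026). We recover an arbitrary increasing distortion with no calibrated reference. To our knowledge, neither this identification result nor its rates have appeared before. Our endpoint condition resembles the irreducibility condition of Scott et al. (2013).

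*Estimation from Markov transitions.* The link between martingales and hitting probabilities is classical. Related recovery arguments appear in asset pricing (Ross, 2015), where Escanciano et al. (2021) obtain root-$N$ functionals under smoothness. Our linear system is least-squares temporal difference learning with indicator features (Bradtke & Barto, 1996), also used for hitting probabilities by Thiede et al. (2019) and Cheng & Weare (2024). Our influence function has the form found by Kallus & Uehara (2022) for discounted policy evaluation, under rate conditions on nuisance estimators. Here no reward or absorption is ever observed, the boundary is at infinity, and no nuisance rates are assumed. The transition at $a=2$ is akin to the irregular identification studied by Khan & Tamer (2010).

## 2. Problem setup

### 2.1. Statistical setup with notations

We observe $N$ independent and identically distributed subjects. The first $n\le N$ have a label $Y\in\{0,1\}$, and $n=0$ is allowed. Each subject has covariates of interest $X\in\mathbb R^p$ and possibly unstructured covariates $(Z,U)$. As in Ruan et al. (2026), the target $\beta^*$ solves

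$$\mathbb E[X\{Y-g(X^\top\beta)\}]=0 \tag{1}$$

for a known link $g$. The regression model need not be correct.

The LLM returns a real score $R$ from the prompt $(X,Z)$ and a score $R^+$ from the prompt $(X,Z,U)$. An example is the log-odds of the answer token. These are continuous versions of the predictions $Y^*_{\rm xz}$ and $Y^*_{\rm xzu}$ in LASS. We need both scores for all $N$ subjects, so $U$ is any available part of the record that is withheld from the short prompt.

Our model is that an unknown increasing bijection $h:\mathbb R\to(0,1)$ satisfies

$$\mathbb E[Y\mid X,R,R^+]=h(R^+), \tag{2}$$

$$\mathbb E[h(R^+)\mid R]=h(R). \tag{3}$$

Equation (3) says that, after calibration, every region defined by $R$ is prediction invariant. Given (2), it is equivalent to $\mathbb E[Y\mid R]=h(R)$, so that one curve serves both prompts.

Write $M=h(R)$ and $M^+=h(R^+)$, let $\Lambda$ and $\Lambda^+$ be their logits, and put $v(m)=m(1-m)$. None of these four variables is observed.

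### 2.2. A concrete example: A reader with distorted confidence

Let $Z$ be the first part of a transcript, and suppose that $M=\mathbb P(Y=1\mid X,Z)$ has a $\mathrm{Beta}(a,a)$ distribution. Given $Y$, let the remaining evidence $U$ be independent of $(X,Z)$, with density proportional to $e^{(Y-1/2)u}$ on $[-1,1]$. Then $\Lambda^+=\Lambda+U$.

Suppose that the LLM reports $R=\Psi(\Lambda)$ and $R^+=\Psi(\Lambda^+)$ for an unknown increasing bijection $\Psi$ of $\mathbb R$. A shift represents a wrong prior prevalence, and a dilation represents overconfidence. Equations (2) and (3) hold for every $\Psi$.

A discrete calculation shows why labels are unnecessary. Suppose there are four score levels, with risks $0<h_1<h_2<1$. When the prompt is lengthened, subjects at the second level move up one level with probability $1/4$ and otherwise move down one. Those at the third level move up or down one with equal probability. Invariance gives $h_1=h_2/4$ and $h_2=(1+h_1)/2$. Hence $h_1=1/7$ and $h_2=4/7$.

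## 3. Method

Section 3.1 describes the label-free estimator. Section 3.2 uses labels to relax the condition on the endpoints of $h$.

### 3.1. ICE: Calibration from unlabeled pairs of scores

We bin subjects by their short-prompt score and choose the calibration that makes every bin invariant in the sample. The bins hold fewer subjects in the tails.

**Algorithm 1.** ICE WITH TRIMMING LEVEL $k$

1. **Cut ranks.** Let $d(t)=\min(t,N+1-t)$ and $k_0=k$. Set $k_j=k_{j-1}+1+\lceil d(k_{j-1})^{2/5}\rceil$ for as long as this is at most $N+1-k$. Raise the last value to $k_J=N+1-k$.
2. **Bins.** Let $I_j=(R_{(k_{j-1})},R_{(k_j)}]$ for $1\le j\le J$. Let $I_-$ and $I_+$ be the two remaining half-lines, called end zones. The *donors* $\mathcal D_j$ are the $n_j$ subjects whose rank in $R$ lies strictly between $k_{j-1}$ and $k_j$.
3. **Calibration.** Set $\hat h=0$ on $I_-$, $\hat h=1$ on $I_+$, and $\hat h=\hat h_j$ on $I_j$, where $(\hat h_j)$ is the smallest nonnegative solution of
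$$\hat h_j=\frac1{n_j}\sum_{i\in\mathcal D_j}\hat h(R_i^+),\qquad 1\le j\le J. \tag{4}$$
4. **Estimation.** Let $\hat\beta$ solve $\sum_{i\le N}X_i\{\hat h(R_i^+)-g(X_i^\top\beta)\}=0$. Set $\hat\beta=0$ if there is no unique solution.

The default is $k=\lceil\log N\rceil$. For a confidence interval, run the algorithm on ten disjoint groups of equal size and form the Student interval from the ten estimates.

### 3.2. ICE: Using labels to check the endpoints

Even the most confident predictions may be wrong with positive probability. To allow for this, replace (2) by

$$\mathbb E[Y\mid X,R,R^+]=\epsilon_0+(1-\epsilon_0-\epsilon_1)M^+,\qquad \epsilon_0,\epsilon_1\ge0,\quad \epsilon_0+\epsilon_1<1. \tag{5}$$

This curve is still invariant, and unlabeled data say nothing about $(\epsilon_0,\epsilon_1)$. We describe the procedure for the prevalence $\theta=\mathbb EY$.

**Algorithm 2.** ICE WITH UNKNOWN ENDPOINTS

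1. Compute the average of $\hat h(R_i^+)$ in each of the ten groups, with the default $k$. Form the Student interval at level $1-\alpha/2$.
2. Sort the labeled subjects by $R^+$. Let $L_0$ be the length of the initial run of zeros and $L_1$ the length of the final run of ones.
3. Extend the interval by $\log(4/\alpha)/\min(L_0,L_1)$ on each side, and call the result $\mathcal I$.

## 4. Theoretical investigation

We establish identification first, followed by the limit distribution, the minimax rate and the guarantee for Algorithm 2. Proofs are in the appendices. Throughout, $p$ is fixed, and $g$ is a fixed $C^2$ function with $g'>0$ whose range contains $(0,1)$.

**Assumption 4.1 (Regularity conditions).** For $a>0$, $B\ge1$ and $\tau\ge0$, the class $\mathcal P(a,B,\tau)$ consists of the laws for which some $h$ satisfies (2) and the following conditions.

1. **Approximate invariance.** $|\mathbb E[M^+\mid M]-M|\le\tau v(M)$.
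2. **Frequency of confident predictions.** $\Lambda$ has a density $f$ with $B^{-1}\le e^{a|\lambda|}f(\lambda)\le B$.
3. **Revisions.** Given $\Lambda=\lambda$, the variable $\Lambda^+$ has a density that is at most $B$ and vanishes outside $[\lambda-B,\lambda+B]$. We call this transition kernel $Q$.
4. **Design.** The first coordinate of $X$ is 1, $\|X\|\le B$, $\mathbb E[XX^\top]\succeq B^{-1}I$, and $\|\beta^*\|\le B$.

The case $\tau=0$ is (3). Uniformly distributed risks have $a=1$, and U-shaped Beta distributions have $a<1$. The example of Section 2.2 satisfies conditions 1–3 with $\tau=0$.

**Proposition 4.2 (Identification).** *Assume (2) and (3). Suppose that the law of $R^+$ is absolutely continuous with respect to that of $R$, and that $\mathrm{Var}(M^+\mid M=m)$ is bounded away from zero on compact subsets of $(0,1)$. Let $(R_t)_{t\ge 0}$ be the Markov chain with $R_0\sim R$ whose transitions follow the law of $R^+$ given $R$. Then*

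$$h(R_0)=\mathbb P(R_t\to+\infty\mid R_0)\quad\text{almost surely}.$$

*In particular, the law of $(X,R,R^+)$ determines $\beta^*$. These conditions hold on $\mathcal P(a,B,0)$.*

The chain imitates reading more and more evidence until the diagnosis is certain, although each subject supplies only one step.

For the next result, let $\mu(\cdot)=\mathbb E[X\,1\{\Lambda^+\in\cdot\}]$, and define $w$ by requiring $wf$ to be the density of $\sum_{t\ge0}\mu Q^t$.

**Theorem 4.3 (Asymptotic normality and efficiency without labels).** *Let $\mathbb P\in\mathcal P(a,B,0)$ with $a<2$, and take $k=\lceil\log N\rceil$. Then*

$$\sqrt N(\hat\beta-\beta^*)\xrightarrow{d}\mathcal N(0,\mathbb V_{\rm ICE}),\qquad \mathbb V_{\rm ICE}=A^{-1}\mathbb E[\varphi\varphi^\top]A^{-1},$$

*where $A=\mathbb E[g'(X^\top\beta^*)XX^\top]$ and*

$$\varphi=\underbrace{X\{M^+-g(X^\top\beta^*)\}}_{\text{sampling error if }h\text{ were known}}+\underbrace{w(\Lambda)(M^+-M)}_{\text{cost of learning }h}.$$

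*Moreover, $\hat\beta$ is semiparametrically efficient for unlabeled data in the model $\bigcup_B\mathcal P(a,B,0)$.*

It follows that the Student interval of Section 3.1 has asymptotically exact coverage for every coordinate with positive limiting variance. We next compare ICE with estimators that correct predictions using labels.

**Corollary 4.4 (Efficiency comparison).** *In the setting of Theorem 4.3, let $n\to\infty$. Suppose that $\sqrt n(\tilde\beta-\beta^*)\xrightarrow{d}\mathcal N(0,\tilde{\mathbb V})$ and*

$$\tilde\beta-\beta^*=\frac1n\sum_{i\le n}A^{-1}X_i(Y_i-M_i^+)+\Gamma_N+o_p(n^{-1/2}),$$

*where $\Gamma_N$ depends only on $(X_i,R_i,R_i^+)_{i\le N}$. Then, with $C$ depending only on $\mathbb P$,*

$$\frac{\mathbb V_{{\rm ICE},(j,j)}/N}{\tilde{\mathbb V}_{(j,j)}/n}\le C\,\frac nN,\qquad 1\le j\le p.$$

This is the form of the first-order expansions of the labeled-only estimator, PPI, PPI++ and LASS based on these scores. Under (2) and (3), the improvement over all of them is unbounded as $n/N\to0$.

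To describe what happens when confident predictions are rare or invariance is inexact, define

$$\rho_N=\begin{cases}N^{-1/2},&a<2,\\ (\log N/N)^{1/2},&a=2,\\ N^{-1/a},&a>2.\end{cases}$$

**Theorem 4.5 (Minimax rate).** *Fix $a>0$ and a sufficiently large $B$. There are $\tau_0,c>0$ such that the following hold for $0\le\tau\le\tau_0$.*

1. *For every $\varepsilon>0$ there are $k,C,N_0$, not depending on $\tau$, such that for $N\ge N_0$,*
$$\sup_{\mathcal P(a,B,\tau)}\mathbb P\{\|\hat\beta-\beta^*\|>C(\rho_N+\tau)\}\le\varepsilon.$$
2. *For all large $N$, all $0\le n\le N$ and every estimator $\tilde\beta$,*
$$\sup_{\mathcal P(a,B,\tau)}\mathbb P\big\{\|\tilde\beta-\beta^*\|\ge c\min(n^{-1/2},\rho_N+\tau)\big\}\ge\tfrac14.$$

The labeled-only estimator attains $n^{-1/2}$, so the minimax rate is $\min(n^{-1/2},\rho_N+\tau)$. Under exact invariance with $a<2$, an unlabeled pair of scores is thus worth a constant fraction of a label. With $\tau$ fixed, the rate returns to $n^{-1/2}$, so (2) alone gives no improvement in rate. The default $k$ needs no knowledge of $a$ or $B$. It attains $\rho_N+\tau$ for $a\le2$ and loses at most a factor $(\log N)^{1/a}$ for $a>2$.

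**Theorem 4.6 (Unknown endpoints).** *Let $\mathbb P\in\mathcal P(a,B,0)$ with $a<1$, and let $\mathbb P_{\epsilon_0,\epsilon_1}$ be obtained by replacing (2) with (5). Let $\alpha<1/2$ and $n\to\infty$. Then*

$$\liminf\ \inf_{\epsilon_0,\epsilon_1}\mathbb P_{\epsilon_0,\epsilon_1}(\theta\in\mathcal I)\ge1-\alpha,$$

*and under $\mathbb P$ the length of $\mathcal I$ is $O_p(N^{-1/2}+n^{-1/(1+a)})$. Conversely, there is $c>0$ such that every interval $\mathcal I'$ with this coverage property satisfies*

$$\liminf\mathbb P\{|\mathcal I'|\ge cn^{-1/(1+a)}\}\ge\tfrac12-\alpha.$$

For $a=1/2$, the cost of the check is $n^{-2/3}$. If $\epsilon_0$ or $\epsilon_1$ is positive, $\mathcal I$ remains valid but does not shrink to a point. It can then be intersected with an ordinary labeled interval after splitting $\alpha$.

## 5. Discussion

The shared calibration curve is a substantive assumption. Appendix C.2 shows that it leaves the tangent space of the unlabeled data unrestricted, so it should be assessed with labels or outside evidence. An analyst who doubts it can still use $\hat h(R^+)$ as the prediction in a label-corrected method.

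Our results are asymptotic, and we report no experiments on how closely existing LLMs satisfy (2) and (3). Unbounded revisions and outcomes with more than two classes remain open.

## A. Proof of Proposition 4.2 and a drift inequality

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $a,B,p,g$ unless stated otherwise. We identify functions of $m$ with functions of $\lambda=\operatorname{logit}m$. Thus $v\asymp e^{-|\lambda|}$, and $\log v$ is 1-Lipschitz in $\lambda$.

### A.1. Identification

By induction, the law of each $R_t$ is absolutely continuous with respect to that of $R$. The chain is therefore well defined, and $M_t=h(R_t)$ is a bounded martingale. It converges, and $\sum_t\mathrm{Var}(M_{t+1}\mid M_t)<\infty$ almost surely. The variance condition forces $M_\infty\in\{0,1\}$. Hence $M_0=\mathbb P(M_\infty=1\mid R_0)$, which is the stated formula. It determines $h(R^+)$ almost surely, and so determines $\mathbb E[XY]=\mathbb E[Xh(R^+)]$.

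On $\mathcal P(a,B,0)$, absolute continuity is immediate, and the variance condition follows from (6) below. $\square$

### A.2. Drift

Put $D=M^+-\mathbb E[M^+\mid M]$ and $\sigma^2(M)=\mathbb E[D^2\mid M]$. By Assumption 4.1.3, $v\asymp v(M)$ between $M$ and $M^+$, and the conditional density of $M^+$ is at most $C/v(M)$. A variable with density at most $L$ has variance at least $1/(12L^2)$. Therefore

$$|M^+-M|+|D|\lesssim v(M),\qquad \sigma^2(M)\asymp v(M)^2. \tag{6}$$

For $0<\gamma<1$, differentiation in $m$ gives $|(v^\gamma)'|\le v^{\gamma-1}$ and

$$(v^\gamma)''=-\gamma v^{\gamma-2}\{(1-\gamma)(1-4v)+2v\}\le-c_\gamma v^{\gamma-2}.$$

Taylor's formula and (6) give $Qv^\gamma\le(1+\tau-c'_\gamma)v^\gamma$. For $\tau$ small enough, depending on $\gamma$ and $B$, we obtain

$$Qv^\gamma\le(1-c''_\gamma)v^\gamma. \tag{7}$$

By (7), the $Q$-chain started in a unit interval spends a bounded expected time there. Stopping at the first entrance gives the same bound from any starting point. Since $Q$ has bounded density and bounded range, $\sum_t|\mu|Q^t$ has a bounded density. Hence

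$$|w(\lambda)|\lesssim e^{a|\lambda|}. \tag{8}$$

In particular, $\mathbb E\|\varphi\|^2<\infty$ when $a<2$.

## B. An expansion of the calibrated estimator

Fix a function $\psi$ with $|\psi|\le1$, and write $\psi_i=\psi(X_i)$. Algorithm 1 uses only comparisons between scores, so we may assume $(R,R^+)=(\Lambda,\Lambda^+)$. Let $\bar D\in\mathbb R^J$ contain the averages of $D_i$ over the sets $\mathcal D_j$.

**Lemma B.1.** *Let $k$ be sufficiently large, $N\ge k^2$, and $\tau$ sufficiently small. With $\nu$ as defined in Section B.3, write*

$$\frac1N\sum_i\psi_i\{\hat h(R_i^+)-M_i^+\}=\nu^\top\bar D+\mathrm{Rem}.$$

*For every $H\ge1$, with probability at least $1-Ck^{-1/15}-C/H$,*

$$|\nu^\top\bar D|\le H\rho_N,\qquad |\mathrm{Rem}|\le CH\{N^{-1/2-c}+(k/N)^{1/a}\}+C\tau.$$

The bins are narrow enough to make rounding negligible without smoothness. This makes each row of the empirical transition matrix noisy, so the proof expands the solution of (4) to third order.

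### B.1. Geometry of the bins

Let $\mathcal F$ be generated by the sets $\mathcal D_j$ and by the identities and $\Lambda$-values of all non-donors. Given $\mathcal F$, the subjects are independent. A donor of bin $j$ has law $\mathbb P(\cdot\mid\Lambda\in I_j)$, and a non-donor has the conditional law given its own $\Lambda$.

Write $P(I)=\int_If$. The mass of each bin or end zone is $\mathrm{Beta}(s,N+1-s)$, with $s=n_j+1$ or $s=k$ respectively. Binomial Chernoff bounds give

$$\mathbb P\{|(N+1)P(I)/s-1|>x\}\le Ce^{-cx^2s},\qquad 0<x\le1/2. \tag{9}$$

We have $n_j\asymp d(k_j)^{2/5}$, and each value of $d(k_j)\ge k$ occurs at most twice. With probability at least $1-Ck^{-1/15}$, all these relative errors are therefore at most $1/2$. We work on this $\mathcal F$-measurable event. All further expectations and probabilities in Appendix B are conditional on $\mathcal F$.

Let $\delta_j$ be the length of $I_j$. Assign bin $j$ to the *block* $b_j=\lfloor\inf_{I_j}|\lambda|\rfloor$, and put $r_b=Ne^{-ab}$. Sums over $b$ run from 0 to $\bar b=\max_jb_j$.

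The smaller tail probability of $\Lambda$ at $\lambda$ is of order $e^{-a|\lambda|}$. Thus, for $j$ in block $b$, we have $d(k_j)\asymp r_b$ and $f\asymp r_b/N$ on $I_j$. Consequently,

$$n_j\asymp r_b^{2/5},\qquad \delta_j\asymp r_b^{-3/5},\qquad r_b\ge r_{\bar b}\asymp k.$$

For large $k$, this has the following consequences.

- Block $b$ has total length at most 4, and contains $O(r_b^{3/5})$ bins and $O(r_b)$ donors.
- One transition changes the block index by at most $B+2$.
- Only donors with $b\ge\bar b-C$ can reach an end zone.
- Within an end zone, $m$ is within $C(k/N)^{1/a}$ of the corresponding endpoint, 0 or 1.

### B.2. Stability of the linear system

Let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^J$. Put $\mathbf e_i^+=\mathbf e_j$ if $\Lambda_i^+\in I_j$, and $\mathbf e_i^+=0$ if $\Lambda_i^+$ is in an end zone. Let row $j$ of $\hat T$ be the average of $\mathbf e_i^{+\top}$ over $\mathcal D_j$. Define

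$$T=\mathbb E\hat T,\qquad \Delta=\hat T-T,\qquad G=\sum_{t\ge0}T^t.$$

Put $\ell_j=\sup_{I_j}v^{3/4}\asymp e^{-3b_j/4}$. By (7),

$$T\ell\le e^{\max_j\delta_j}(1-c)\ell\le(1-c/2)\ell \tag{10}$$

for large $k$. Hence $G\ell\lesssim\ell$, and the expected number of visits of the $T$-chain from bin $j$ to block $b'$ is $O(e^{-3(b_j-b')/4})$. Stopping at the first entrance shows that it is also $O(1)$. Now use $G=I+GT$, the bounded range of transitions, and $T_{j''j'}\le B\delta_{j'}$. This gives

$$0\le G_{jj'}\le1\{j=j'\}+C\delta_{j'}e^{-\frac34(b_j-b_{j'})_+}. \tag{11}$$

For $u\in\mathbb R^J$, define

$$|u|_b^2=r_b^{-3/5}\sum_{j:\,b_j=b}u_j^2,\qquad \|u\|_x=\sum_br_b^{-x}|u|_b,\qquad \eta=\min\Big(\frac13,\frac2{3a}\Big).$$

For large $k$ we have $r_b\ge1$, so these norms decrease in $x$. By Cauchy–Schwarz, $\sum_{j:\,b_j=b}\delta_j|u_j|\lesssim|u|_b$. Thus (11) gives

$$|Gu|_b\lesssim\sum_{b'}e^{-\frac34(b-b')_+}|u|_{b'}.$$

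Since $r_b^{-x}=r_{b'}^{-x}e^{ax(b-b')}$ and $0<a\eta<3/4$, summing a geometric series yields

$$\|Gu\|_x\lesssim\|u\|_x,\qquad x\in\{\eta/2,\eta\}. \tag{12}$$

We next use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $d_1\times d_2$ matrices $S_i$ with $\|S_i\|\le L$, and with $\|\sum\mathbb ES_iS_i^\top\|$ and $\|\sum\mathbb ES_i^\top S_i\|$ at most $V$, it states that

$$\mathbb P\Big(\Big\|\sum S_i\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{V+Ly/3}\Big).$$

The rows of $\Delta$ in block $b$ are a sum of the matrices $S_i=n_j^{-1}\mathbf e_j(\mathbf e_i^+-\mathbb E\mathbf e_i^+)^\top$, $i\in\mathcal D_j$. They involve $O(r_b^{3/5})$ rows and columns. The two variance matrices are dominated by diagonal matrices with entries $1/n_j$ and $\sum_{j:\,b_j=b}T_{jj'}/n_j$. Thus $L,V\lesssim r_b^{-2/5}$.

Taking $y=r_b^{-1/6}$ gives failure probability at most $Cr_b\exp(-cr_b^{1/15})$ for block $b$. The sum over blocks is $O(k^{-1/15})$. Outside this failure event,

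$$\|\Delta u\|_x\lesssim\|u\|_{x+1/6}\qquad\text{for all }u\text{ and }0\le x\le1. \tag{13}$$

Together, (12) and (13) give $\|G\Delta u\|_\eta\lesssim k^{-1/6}\|u\|_\eta$. For large $k$, a Neumann series shows that $\hat G=(I-\hat T)^{-1}=(I-G\Delta)^{-1}G$ exists, with

$$\|\hat Gu\|_\eta\lesssim\|u\|_\eta,\qquad \hat G=G+G\Delta\hat G. \tag{14}$$

### B.3. Decomposition of the error

Define

$$\hat\mu=\frac1N\sum_i\psi_i\mathbf e_i^+,\qquad \nu=G^\top\mathbb E\hat\mu,\qquad \zeta=\hat\mu-\mathbb E\hat\mu+\Delta^\top\nu.$$

We have $|\mathbb E\hat\mu_j|\le B\delta_j$ and $\sum_j|\mathbb E\hat\mu_j|\le1$. By (11),

$$|\nu_j|\lesssim\delta_j,\qquad |\nu^\top u|\lesssim\|u\|_0. \tag{15}$$

Write $\zeta=\sum_i\xi_i$, where $\xi_i=c_i\mathbf e_i^+-\mathbb E[c_i\mathbf e_i^+]$. Here $c_i=\psi_i/N+\nu_j/n_j$ for $i\in\mathcal D_j$, and $c_i=\psi_i/N$ for non-donors.

Donors in block $b$ have $|c_i|\lesssim1/r_b$. Only $O(r_{b_j})$ donors can reach bin $j$, and any subject does so with probability at most $B\delta_j$. For $\mathcal F$-measurable $u$, it follows that

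$$\sum_i\mathbb E(\xi_i^\top u)^2\lesssim\sum_j\delta_ju_j^2/r_{b_j}. \tag{16}$$

In particular, $r_b^{3/5}\sum_{j:\,b_j=b}\zeta_j^2$ has mean $O(r_b^{-2/5})$. By Markov's inequality, it is at most $r_b^{-1/3}$ for every $b$, except with probability $C\sum_br_b^{-1/15}\lesssim k^{-1/15}$. On this event, Cauchy–Schwarz gives

$$|\zeta^\top u|\le\|u\|_{1/6}\le\|u\|_{\eta/2}\qquad\text{for all }u. \tag{17}$$

Let $\tilde m$ be the step function equal to 0 on $I_-$, to 1 on $I_+$, and on $I_j$ to the value $m_j$ of $m$ at the right endpoint. Everywhere,

$$|\tilde m-m|\lesssim\Sigma(3/5)+(k/N)^{1/a},\qquad\text{where }\ \Sigma(x)=\sum_be^{-b}r_b^{-x}. \tag{18}$$

For $i\in\mathcal D_j$, put $z_i=\tilde m(\Lambda_i^+)-m_j-D_i$, and let $\bar z$ contain the bin averages. In block $b$,

$$|z_i|\lesssim e^{-b}\big(r_b^{-3/5}+\tau+1\{b\ge\bar b-C\}\big).$$

Therefore

$$\|\bar z\|_0\lesssim\Sigma(3/5)+\tau+(k/N)^{1/a}. \tag{19}$$

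Equation (4) says that the vector $(\hat h_j-m_j)_j$ equals $\hat G(\bar D+\bar z)$. By (14), $\hat\mu^\top\hat G=\nu^\top+\zeta^\top\hat G$. Hence

$$\frac1N\sum_i\psi_i(\hat h-\tilde m)(\Lambda_i^+)=\nu^\top\bar D+\underbrace{\zeta^\top G\bar D}_{\rm(I)}+\underbrace{\zeta^\top G\Delta\hat G(\bar D+\bar z)}_{\rm(II)}+\underbrace{\nu^\top\bar z+\zeta^\top G\bar z}_{\rm(III)}.$$

### B.4. Proof of Lemma B.1

*Leading term.* By (6) and (15),

$$\mathbb E(\nu^\top\bar D)^2\lesssim\sum_j\frac{\delta_j^2e^{-2b_j}}{n_j}\lesssim\frac1N\sum_{b\le\bar b}e^{(a-2)b}\lesssim\rho_N^2.$$

*Term (III).* By (12), (15) and (17), it is $O(\|\bar z\|_0)$.

*Term (II).* Apply (17), (12), (13) and (14) in turn, using $\eta/2+1/6\ge\eta$. This gives $|{\rm(II)}|\lesssim\|\bar D\|_\eta+\|\bar z\|_0$. Since $\mathbb E|\bar D|_b\lesssim e^{-b}r_b^{-1/5}$, we have $\mathbb E\|\bar D\|_\eta\lesssim\Sigma(\eta+1/5)$.

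*Term (I).* Write it as $\sum_{i,i'}W_{ii'}$, where $W_{ii'}=(\xi_i^\top G\mathbf e_j)D_{i'}/n_j$ for $i'\in\mathcal D_j$, and $W_{ii'}=0$ if $i'$ is a non-donor.

For $i\in\mathcal D_j$, we have $\mathbb E[\mathbf e_i^{+\top}G\mathbf e_j]=(TG)_{jj}=G_{jj}-1\lesssim\delta_j$. The diagonal terms therefore satisfy

$$\sum_i\mathbb E|W_{ii}|\lesssim\sum_je^{-b_j}\delta_j/r_{b_j}\lesssim\Sigma(1).$$

Each off-diagonal term is a product of two independent centered factors. Two such terms are uncorrelated unless they involve the same unordered pair of subjects. For $j$ in block $b$, (11) and (16) give

$$\sum_i\mathbb E(\xi_i^\top G\mathbf e_j)^2\lesssim\frac{\delta_j}{r_b}+\delta_j^2\sum_{b'}r_{b'}^{-1}e^{-\frac32(b'-b)_+}\lesssim\frac{\delta_j}{r_b}+\delta_j^2r_b^{-2\eta}.$$

The last step uses $r_{b'}^{-1}\le r_{b'}^{-2\eta}$ and $0<2a\eta<3/2$. Multiplying by $e^{-2b}/n_j$ and summing over $j$ yields

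$$\mathbb E\Big(\sum_{i\ne i'}W_{ii'}\Big)^2\lesssim\sum_be^{-2b}\big(r_b^{-7/5}+r_b^{-1-2\eta}\big)\lesssim\Sigma\Big(\frac{1+\eta}2\Big)^2.$$

*Conclusion.* Each of the exponents $3/5$, $1$, $(1+\eta)/2$ and $\eta+1/5$ exceeds $\min(1/2,1/a)$. Also,

$$\Sigma(x)=N^{-1/a}\sum_br_b^{1/a-x}.$$

This is $O(N^{-1/a})$ if $x>1/a$, and $O(N^{-x}\log N)$ otherwise. All four sums are therefore $O(N^{-1/a}+N^{-1/2-c})$. Markov's inequality, (18) and (19) complete the proof. $\square$

## C. Proofs of Theorem 4.3 and Corollary 4.4

In Sections C.1 and C.2, $\mu$ and $w$ are defined with $\psi(X)$ in place of $X$. The results are then applied to each coordinate of $X/B$.

### C.1. Asymptotic normality

For $a<2$, $\tau=0$ and $k=\lceil\log N\rceil$, Lemma B.1 gives $\mathrm{Rem}=o_p(N^{-1/2})$. We claim that

$$\nu^\top\bar D=\frac1N\sum_iw(\Lambda_i)D_i+o_p(N^{-1/2}). \tag{20}$$

Let $w_N=N\nu_j/n_j$ on $I_j$, and $w_N=0$ on the end zones. The difference between the two main terms in (20) has conditional mean zero given $\mathcal F$. On the event of Section B.1, $N$ times its conditional variance is at most a constant times

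$$\int(w_N-w)^2v^2f\,d\lambda+\frac1N\sum_{i\text{ non-donor}}w(\Lambda_i)^2v(M_i)^2.$$

There are $o(N)$ non-donors, and $w(\Lambda)^2v(M)^2$ is integrable. The second term is therefore $o_p(1)$ by uniform integrability. By (8) and (15), the integrand in the first term is at most $Ce^{(a-2)|\lambda|}$. It remains to show that $w_N\to w$ in $L^1$ on compact sets, in probability.

Let $\Pi$ act on measures by deleting their mass in the end zones and spreading their mass in each bin proportionally to $f$. It is a contraction on $L^1$. As the bins shrink and the end zones recede, $u\Pi\to u$ for each $u\in L^1$. Indeed, this holds when $u/f$ is continuous with compact support, and such $u$ are dense.

Since $k\to\infty$, (9) gives $\max_j|NP(I_j)/n_j-1|\xrightarrow{p}0$. It follows that

$$\mu_N(\cdot)=\frac1N\sum_i\mathbb E[\psi_i1\{\Lambda_i^+\in\cdot\}\mid\mathcal F]$$

converges to $\mu$ in total variation, in probability.

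By the definition of $\nu$, the measure $\sum_t\mu_N\Pi(Q\Pi)^t$ has density $\nu_jf/P(I_j)$ on $I_j$. Its $t$th term converges in $L^1$ to $\mu Q^t$. On a fixed compact set, both terms have total variation $O((1-c)^t)$, by (7) and (10). The sums therefore converge on compact sets, which proves (20).

Let $S(\beta)=N^{-1}\sum_iX_i\{\hat h(R_i^+)-g(X_i^\top\beta)\}$. We have shown that

$$S(\beta^*)=N^{-1}\sum_i\varphi_i+o_p(N^{-1/2}).$$

The map $-S$ is the gradient of a convex function with Hessian $N^{-1}\sum_ig'(X_i^\top\beta)X_iX_i^\top$. With probability tending to one, uniformly over the class, this Hessian is at least $cI$ on $\|\beta-\beta^*\|\le1$. On that event,

$$\|S(\beta^*)\|<c/2\quad\Longrightarrow\quad\|\hat\beta-\beta^*\|\le\|S(\beta^*)\|/c. \tag{21}$$

A Taylor expansion now gives $\hat\beta-\beta^*=N^{-1}\sum_iA^{-1}\varphi_i+o_p(N^{-1/2})$, and the central limit theorem applies.

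### C.2. Efficiency

**Lemma C.1 (Changing the calibration curve).** *Let $\mathbb P\in\mathcal P(a,B,0)$ for some $a>0$. Let $\chi\in C^1[0,1]$ vanish at 0 and 1. Let $s(X,R,R^+)$ be bounded, with $\mathbb Es=0$ and $\mathbb E[sD\mid M]=0$. Put*

$$\nabla=\chi(M^+)-\chi(M),\qquad \phi_\epsilon(M)=-\epsilon\,\frac{\mathbb E[(1+\epsilon s)\nabla\mid M]}{\mathbb E[D(D+\epsilon\nabla)\mid M]}.$$

*Define $\mathbb P^\epsilon$ by multiplying the law of $(X,R,R^+)$ by $1+\epsilon s+\phi_\epsilon(M)D$, and drawing labels from the curve $h_\epsilon=h+\epsilon\chi\circ h$. If $|\epsilon|(\|\chi'\|_\infty+\|s\|_\infty)\le c$, then $\mathbb P^\epsilon\in\mathcal P(a,C,0)$.*

*Proof.* We have $|\nabla|\le\|\chi'\|_\infty|D|$. By (6), the multiplier is uniformly as close to 1 as desired when $c$ is small. It has mean 1. The choice of $\phi_\epsilon$ gives

$$\mathbb E[(1+\epsilon s+\phi_\epsilon D)(D+\epsilon\nabla)\mid M]=0,$$

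which is (3) for $h_\epsilon$.

The map $m\mapsto m+\epsilon\chi(m)$ fixes both endpoints and has derivative in $[1/2,2]$. On the logit scale, it moves points by at most $\log4$ and has derivative in $[1/8,8]$. Assumptions 4.1.2 and 4.1.3 therefore persist with a larger constant. So does Assumption 4.1.4, by the population version of (21). $\square$

For $\chi\in C_c^\infty(0,1)$, these paths have scores

$$\dot s=s-\mathbb E[\nabla\mid M]\,D/\sigma^2(M),$$

which form a linear space. We show that it is dense among mean-zero square-integrable functions of $(X,R,R^+)$.

The bounded functions $s$ are dense in the subspace $\{s:\mathbb Es=0,\ \mathbb E[sD\mid M]=0\}$. To see this, truncate and project back, noting that $D/\sigma$ is bounded. A function orthogonal to all scores thus has the form $u(M)D$, with $\mathbb E[u^2v^2]<\infty$ and $\mathbb E[u(M)\nabla]=0$ for every $\chi$.

The last condition says that the locally finite signed measure $\varpi=uf\,d\lambda$ satisfies $\varpi Q=\varpi$. Choose $\gamma\in(1-a/2,1)$. By Cauchy–Schwarz,

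$$\int v^\gamma d|\varpi|\le\big(\mathbb E[u^2v^2]\;\mathbb E[v^{2\gamma-2}]\big)^{1/2}<\infty.$$

Since $|\varpi|\le|\varpi|Q$, inequality (7) forces this integral to be zero. Hence $u=0$, proving density.

The derivative of $\mathbb E[\psi Y]$ along a path is $\mathbb E[\psi M^+\dot s]+\int\chi\,d\mu$. By telescoping and (7),

$$\mathbb E[wD\dot s]=-\mathbb E[w\nabla]=\sum_{t\ge0}\int(\chi-Q\chi)\,d(\mu Q^t)=\int\chi\,d\mu.$$

The derivative is therefore $\mathbb E[(\psi M^++wD)\dot s]$. Differentiating (1) shows that $A^{-1}\varphi$ is a gradient of $\beta^*$, and by density it is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 2000, Lemma 25.23). $\square$

### C.3. Proof of Corollary 4.4

Conditionally on all $(X_i,R_i,R_i^+)$, the label term multiplied by $\sqrt n$ is asymptotically normal, with covariance

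$$\mathbb V_0=A^{-1}\mathbb E[v(M^+)XX^\top]A^{-1}\succ0.$$

The term $\Gamma_N$ is fixed under this conditioning. The limiting characteristic function of $\sqrt n(\tilde\beta-\beta^*)$ thus has modulus at most $\exp(-u^\top\mathbb V_0u/2)$. Hence $\tilde{\mathbb V}\succeq\mathbb V_0$, which gives the claim. $\square$

## D. Proof of Theorem 4.5

### D.1. Upper bound

Choose $k$ and $H$ large in Lemma B.1, and apply it to each coordinate of $X/B$. Chebyshev's inequality controls $N^{-1}\sum_iX_i\{M_i^+-g(X_i^\top\beta^*)\}$. With probability at least $1-\varepsilon/2$,

$$\|S(\beta^*)\|\le C_\varepsilon\rho_N+C\tau,$$

where $C$ does not depend on $\varepsilon$. For small $\tau_0$ and large $N$, (21) proves part 1. The same argument with $k=\lceil\log N\rceil$ gives the statement about the default choice.

### D.2. Lower bound

Let $\mathbb P$ be the example of Section 2.2. Take the nonconstant coordinates of $X$ to be independent symmetric signs, independent of everything else. For all laws below, $\beta^*=(g^{-1}(\mathbb EY),0,\dots,0)$.

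For $x\ge0$ and $y\ge1$, let $\kappa$ be a smooth nondecreasing function that equals 0 on $(-\infty,-x-y]$, equals 1 on $[-x,\infty)$, and satisfies $\kappa'\le2/y$. Apply Lemma C.1 with $s=0$ and

$$\chi(m)=(1-m)\,\kappa(\operatorname{logit}m).$$

Then $\|\chi'\|_\infty\lesssim e^{x+y}$. By (3),

$$\mathbb E[\nabla\mid M]=\mathbb E[(1-M^+)\{\kappa(\Lambda^+)-\kappa(\Lambda)\}\mid M].$$

This is at most $2/y$ in absolute value, and it vanishes unless $\Lambda\in[-x-y-1,-x+1]$.

Use the chain rule for Kullback–Leibler divergence, and bound each term by the corresponding $\chi^2$ divergence. The divergence between the two laws of the full sample is at most a constant times

$$N\epsilon^2y^{-2}\int_{x-1}^{x+y+1}e^{(2-a)u}\,du+n\epsilon^2\,\mathbb E\big[\kappa(\Lambda^+)^2/M^+\big]. \tag{22}$$

Choose

$$(x,y)=\begin{cases}(0,1),&a<2,\\ (0,\tfrac14\log N),&a=2,\\ (a^{-1}\log N,1),&a>2.\end{cases}$$

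In each case, $\rho_Ne^{x+y}\lesssim1$ and the first term of (22) is $O(\epsilon^2/\rho_N^2)$. The expectation in the second term is bounded. For $a<2$, this is because $\kappa$ vanishes below $-1$. For $a\ge2$, it is because $\mathbb E[1/M^+]<\infty$.

With $\epsilon=c\min(\rho_N,n^{-1/2})$ and $c$ small, Lemma C.1 applies. Both laws belong to the class when $B$ is large enough, and Pinsker's inequality bounds the total variation distance of the samples by $1/2$. The marginal law of $R$ is unchanged, so $\mathbb EY$ increases by

$$\epsilon\,\mathbb E\chi(M)\ge\epsilon\,\mathbb E[(1-M)1\{M\ge1/2\}]\gtrsim\epsilon.$$

Le Cam's two-point argument gives error $\gtrsim\min(\rho_N,n^{-1/2})$ with probability at least $1/4$.

For the dependence on $\tau$, take $(x,y)=(0,1)$. Replace $h$ by $h_\epsilon$, but leave the law of $(X,R,R^+)$ unchanged. The violation of invariance is $\epsilon|\mathbb E[\nabla\mid M]|\lesssim\epsilon v(M)$, since it vanishes for $|\Lambda|>2$. The new law is thus in $\mathcal P(a,B,\tau)$ when $\epsilon\le c\tau$.

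Only the second term of (22) now remains, and $\mathbb EY$ changes by $\epsilon\,\mathbb E\chi(M^+)\gtrsim\epsilon$. This gives the lower bound $c\min(\tau,n^{-1/2})$. Taking the larger of the two lower bounds proves part 2. $\square$

## E. Proof of Theorem 4.6

*Coverage.* Take $\psi=1$ in Section C.1. The ten group estimates of $\mathbb EM^+$ are independent and asymptotically normal. Their limiting variance is positive, because the influence function has conditional mean $M-\mathbb EM$ given $M$. The Student interval therefore covers $\mathbb EM^+$ with probability tending to $1-\alpha/2$. This probability does not depend on $(\epsilon_0,\epsilon_1)$.

Given the scores, the labels are independent, and each equals 1 with probability at least $\epsilon_0$. Thus $L_0\ge u$ has probability at most $e^{-\epsilon_0u}$. It follows that $\epsilon_0>\log(4/\alpha)/L_0$ has probability at most $\alpha/4$. The same holds for $\epsilon_1$ and $L_1$. Since $|\theta-\mathbb EM^+|\le\max(\epsilon_0,\epsilon_1)$, a union bound proves coverage.

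*Length.* The Student interval has length $O_p(N^{-1/2})$. Assumptions 4.1.2 and 4.1.3 give $\mathbb P(M^+\le u)\asymp u^a$ for $u\le1/2$. Fix $\varepsilon>0$ and put $u=(\varepsilon/n)^{1/(1+a)}$.

Under $\mathbb P$, the probability that some labeled subject has $M^+\le u$ and $Y=1$ is at most $Cnu^{1+a}=C\varepsilon$. The number of labeled subjects with $M^+\le u$ is binomial, with mean of order $\varepsilon^{a/(1+a)}n^{1/(1+a)}\to\infty$. Hence $1/L_0=O_p(n^{-1/(1+a)})$. The argument for $L_1$ is symmetric.

*Optimality.* Compare $\mathbb P$ with $\mathbb P_{\epsilon,0}$. They have the same unlabeled law, and their prevalences differ by $\epsilon(1-\mathbb EM^+)$. Bound the squared Hellinger distance between Bernoulli laws by both total variation and $\chi^2$ divergence. For one labeled subject, it is at most a constant times

$$\mathbb E\min(\epsilon,\epsilon^2/M^+)\lesssim\epsilon^{1+a}\sum_{j\ge0}2^{j(a-1)}\lesssim\epsilon^{1+a}.$$

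Here we split the range of $M^+$ at the points $2^j\epsilon$ and used $a<1$.

With $\epsilon=cn^{-1/(1+a)}$ and $c$ small, the two samples are within total variation distance $1/2-\alpha$. Under $\mathbb P$, any interval with the stated coverage then contains both prevalences with probability at least

$$1-2\alpha-(1/2-\alpha)-o(1)=1/2-\alpha-o(1).$$

On that event, its length is at least $\epsilon(1-\mathbb EM^+)$. $\square$
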